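# Worst-Case Observation Horizons for Identifying Discrete-Time Epidemic Processes on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paré, Liu, Beck, Kirwan, and Başar gave a rank condition under which the infection and healing rates of a node in a discrete-time susceptible-infected-susceptible (SIS) model can be learned from one noise-free trajectory on a known network. We ask how long one may have to wait for this condition to hold. Among directed $n$-node instances in which it eventually holds, the longest wait is a tower of twos of height $\Theta(n)$. The lower bound uses specially chosen initial conditions on unweighted networks of in-degree 11 whose endemic state attracts every nonzero state. With initial infection levels in $\{0,\frac12,1\}$, the wait can still be doubly exponential. Both bounds follow from an exact simulation of quadratic recursions by the SIS model, which uses a large but permitted sampling parameter. In contrast, once the sampling parameter times the rates is below a non-explicit threshold depending on $n$, every finite wait is at most $2^{O(n^4)}$.

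## I. Introduction

A networked epidemic model can be used for prediction only after its rates have been learned from data. In [1], Paré *et al.* study this task for the Euler discretization of the SIS model, with a known network and exact measurements of the full state. They show that the two rates of a node are determined by $T$ steps of a trajectory if and only if a $T\times2$ data matrix has rank two. This requires $T\ge2$, and the result does not say how large $T$ may need to be. One might hope to replace the condition by a sample count, such as the $n$ samples that the Cayley–Hamilton theorem provides for linear systems.

In [2], Prasse and Van Mieghem, and in [3], Liu *et al.*, establish stability of the endemic state under a stricter sampling condition than that of [1]. In [4], Vrabac *et al.* examine estimation from noisy, missing, and quantized data. In [5], Ye *et al.* note that the rank condition does not constrain the number of measurements. They study measurement selection for a homogeneous SIR model, where graph distances determine when rank two is reached. For the SIS model, we know of no earlier lower bound on $T$ beyond the one given by graph distance.

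The question is related to how long an orbit of a polynomial map can remain on a hypersurface before leaving it. Finiteness follows from Noetherian arguments like those of Sontag [6]. In [7], Novikov and Yakovenko obtain a tower-type upper bound for dimension-preserving maps, a class that need not contain the SIS map. In [8], Clemente *et al.* prove that the associated decision problem is PSPACE-hard and report an Ackermannian upper bound. Lower bounds for general maps do not automatically transfer to the SIS model, which has nonnegative weights and only one kind of nonlinearity.

Under the assumptions of [1], we prove the following for a node whose rates can eventually be learned.

1. The required $T$ can be a tower of twos of height $\lceil n/80\rceil$ for $n\ge51$. On a directed network with 291 nodes it can exceed $2^{262160}$.
2. It can be doubly exponential in $n$ when every initial level is $0$, $\frac12$, or $1$.
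3. It never exceeds a tower of height $n+2$.
4. It is at most $2^{(n+2)^4}$ if the sampling is sufficiently fast in terms of $n$.

The lower bounds concern exact data and exceptional initial conditions, since $T=2$ suffices for almost every initial condition. They show what a guarantee must allow for if it uses only the hypotheses of [1].

Several devices below are classical. Signed numbers are encoded by pairs of nodes, and each counter is used to test a longer one, in the spirit of Lipton [9]. The third result adapts the counting of irreducible components in [7]. The fourth is a discrete counterpart of multiplicity estimates for vector fields such as Gabrielov's [10]. Its proof bounds valuations of a Rees algebra by degrees, as Ein and Lazarsfeld do in [11], and uses a transcendence-degree argument like [8, Lemma 13].

Section II recalls the model and treats the cases in which little data is needed. Section III shows that the model simulates quadratic recursions. Sections IV and V give the lower and upper bounds, and Section VI lists open questions.

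### A. Notation

We write $[n]=\{1,\dots,n\}$ and denote the all-ones vector by $\mathbf 1$. Superscripts on the states $x$ and $z$ indicate time. For other sequences we write $v(t)$, and a prime denotes the value at the next step. The tower function is defined by $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. Node $j$ is an in-neighbor of node $i$ if $a_{ij}>0$.

## II. SIS Model

The model of [1] on $n\ge2$ nodes is

$$x_i^{k+1}=x_i^k+h\Big((1-x_i^k)\,\beta_i\sum_{j=1}^n a_{ij}x_j^k-\delta_ix_i^k\Big).\tag{1}$$

Here $x_i$ is an infection level, $\beta_i$ and $\delta_i$ are the infection and healing rates, $A=[a_{ij}]$ is the network, and $h>0$ is the sampling parameter. An *instance* is a choice of these parameters and of $x^0$. It is *admissible* if it meets the assumptions of [1], which we group as follows.

**Assumption 1.** The initial state lies in $[0,1]^n$, and all $\beta_i,\delta_i,a_{ij}$ are nonnegative.

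**Assumption 2.** Each node satisfies $h\delta_i\le1$ and $h\beta_i\sum_ja_{ij}\le1$.

**Assumption 3.** The graph of $B=[\beta_ia_{ij}]$ is strongly connected.

The state of an admissible instance stays in $[0,1]^n$ [1, Lemma 1]. Define

$$\phi_i(x)=\big((1-x_i)(Ax)_i,\ -x_i\big),$$

so that $x_i^{k+1}-x_i^k=h\,\phi_i(x^k)\cdot(\beta_i,\delta_i)$. By [1, Theorem 4], the data $A,h,x^0,\dots,x^T$ determine $(\beta_i,\delta_i)$ exactly when $\phi_i(x^0),\dots,\phi_i(x^{T-1})$ span $\mathbb R^2$.

**Definition 1.** The *horizon* $T_i$ of node $i$ is the least $T$ for which these vectors span $\mathbb R^2$, with $T_i=\infty$ if there is none. We let $H(n)$ be the supremum of all finite horizons in admissible instances on $n$ nodes.

When the rates are known to be homogeneous, the vectors of all nodes may be pooled [1, Theorem 3]. In that case, and in two others, little data is needed.

**Proposition 1.** *Consider an admissible instance.*

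*(a) Suppose $\beta_i=\beta$ and $\delta_i=\delta$ for all $i$. If the vectors $\phi_i(x^k)$, $i\in[n]$, $k\ge0$, span $\mathbb R^2$, then so do those with $k\le1$.*

*(b) If $x_i^0=0$ and $x^0\ne0$, then $T_i\le n$.*

*(c) With the other parameters fixed, $T_i=2$ for almost every $x^0$.*

*Proof.* (a) Suppose the vectors with $k\le1$ do not span, and discard the trivial case $x^0=0$. Then for some $c$, the relations $(1-x_i)(Ax)_i=cx_i$, $i\in[n]$, hold at $x^0$ and $x^1$. Hence $x^1=\lambda x^0$ with $\lambda=1+h(\beta c-\delta)$. If $\lambda\in\{0,1\}$, the trajectory is constant from time 1. Otherwise, comparing the relations at $x^0$ and $\lambda x^0$ gives $x_i^0(Ax^0)_i=0$ for all $i$. The relations then hold at every multiple of $x^0$, and the trajectory stays on that line. In either case they hold forever.

(b) Let $\rho\le n-1$ be the directed distance from the support of $x^0$ to $i$. By induction on this distance, $x_i^k=0$ for $k<\rho$ and $x_i^\rho>0$. Thus $\phi_i(x^{\rho-1})$ is a nonzero multiple of $(1,0)$, while $\phi_i(x^\rho)$ has a nonzero second entry. So $T_i\le\rho+1$.

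(c) The determinant of $\phi_i(x^0)$ and $\phi_i(x^1)$ is a polynomial in $x^0$. It is not identically zero, by the proof of (b) with $\rho=1$. ∎

## III. Analysis

Our examples come from a narrow class of instances.

**Definition 2.** Let $\eta\in(0,1)$. An instance with $x^0\in[0,1]^n$ is *$(d,\eta)$-regular* if $A$ is the 0–1 adjacency matrix of a strongly connected loopless digraph with all in-degrees $d$, and $h\beta_i=1/d$ and $h\delta_i=\eta$ for all $i$.

Such instances are admissible. Their rates are homogeneous, but the observer in Definition 1 is not told this. Their limiting behavior is simple.

**Lemma 1.** *In a $(d,\eta)$-regular instance, the deviation $z=(1-\eta)\mathbf 1-x$ satisfies*

$$z_i'=\alpha\,(1+z_i/\eta)\,(Az)_i,\qquad\alpha=\eta/d.\tag{2}$$

*If $x^0\neq0$, then $x^k$ converges exponentially to the endemic state $(1-\eta)\mathbf 1$.*

*Proof.* Equation (1) reads $x_i'=x_i(1-\eta)+(1-x_i)(Ax)_i/d$. Substituting $(Ax)_i/d=1-\eta-(Az)_i/d$ gives $z_i'=(1-x_i)(Az)_i/d$, which is (2).

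If $x^0\ne0$, all entries are positive by time $n$. Since $x_i'$ is a convex combination of $1-\eta$ and entries of $x$, they then stay above some $\lambda>0$. From that time on, $\|z'\|_\infty\le(1-\lambda)\|z\|_\infty$. ∎

The transient, however, can carry out an exact computation. A *quadratic recursion* is a system $v'=Q(v)$ with a real initial vector $v(0)$, where

$$Q_j(v)=\sum_{\mu\in\mathcal M_j}\varepsilon_\mu\,v_{a(\mu)}v_{b(\mu)},\qquad\varepsilon_\mu\in\{\pm1\}.$$

The index sets $\mathcal M_j$ are disjoint, and integer coefficients are written by repeating terms. The *size* is the number of variables plus the number of terms. The *width* is $\max_j|\mathcal M_j|$. One variable $v_o$ is designated as the *output*.

**Theorem 1.** *Suppose a quadratic recursion has size $\nu$ and width $\ell$, and its output is first nonzero at time $N\ge1$. Let $d=2\ell+1$, $n\ge4\nu+d$, and $\eta\in(0,1)$. Choose $\gamma>0$ with $\gamma\|v(0)\|_\infty\le\min\{\eta,1-\eta\}$.*

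*Then there is a $(d,\eta)$-regular instance on $n$ nodes in which at least $n-4\nu$ nodes have horizon exactly $3N+1$. Each initial level is $1-\eta$ or one of the numbers $1-\eta\pm\gamma v_j(0)$.*

*Proof.* **The network.** Let $s,s'$ range over $\{\pm1\}$. For each variable, create register nodes $\mathsf R_j^s$ and delay nodes $\mathsf D_j^s$. For each term, create product nodes $\mathsf M_\mu^{s,s'}$. Give these $4\nu$ nodes the following in-neighbors:

- $\mathsf D_j^s$ has the in-neighbor $\mathsf R_j^s$.
- $\mathsf M_\mu^{s,s'}$ has the in-neighbors $\mathsf R_{a(\mu)}^s$ and $\mathsf D_{b(\mu)}^{s'}$.
- $\mathsf R_j^s$ has, for each $\mu\in\mathcal M_j$, the two in-neighbors $\mathsf M_\mu^{s_1,s_2}$ with $s_1s_2=s\varepsilon_\mu$.

Delete every node from which $\mathsf R_o^{+1}$ cannot be reached. No remaining node loses an in-neighbor.

Add *target nodes* $q_1,\dots,q_r$ to bring the total to $n$, so that $r\ge n-4\nu\ge d$. The in-neighbors of $q_j$ are $\mathsf R_o^{+1}$ and $q_{j+1},\dots,q_{j+d-1}$, with indices modulo $r$. Each non-target node has at most $d-1$ in-neighbors so far. Give it target nodes as further in-neighbors until it has $d$.

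The target nodes lie on a common cycle. Every other node has a target in-neighbor and reaches the targets through $\mathsf R_o^{+1}$. The graph is therefore strongly connected.

**The dynamics.** Suppose that at time $3t$ the deviations are as in the first row below, for some vector $u$ with $u_o=0$. We claim that (2) produces the other three rows, where $a=a(\mu)$, $b=b(\mu)$, and $\kappa=2\alpha^4/\eta$.

| time | $\mathsf R_j^s$ | $\mathsf D_j^s$ | $\mathsf M_\mu^{s,s'}$ | targets |
|---|---|---|---|---|
| $3t$ | $su_j$ | $0$ | $0$ | $0$ |
| $3t+1$ | $0$ | $\alpha su_j$ | $\alpha su_a$ | $0$ |
| $3t+2$ | $0$ | $0$ | $\alpha^2s'u_b+\alpha^3ss'u_au_b/\eta$ | $0$ |
| $3t+3$ | $s\kappa Q_j(u)$ | $0$ | $0$ | $0$ |

By (2), a node with input $(Az)_i=0$ has deviation zero at the next step, whatever its present deviation. The targets have input zero in all three steps because $u_o=0$.

In the first step, the registers have input zero, and the delay and product nodes copy their register inputs with the factor $\alpha$.

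In the second step, a product node has deviation $\alpha su_a$ and input $\alpha s'u_b$, which gives its entry. The two product nodes of a term that feed a given register have opposite signs $s_1$. Their contributions cancel, so the register has input zero. The delay nodes also have input zero.

In the third step, the same two nodes have opposite signs $s_2$ and the same product $s_1s_2=s\varepsilon_\mu$. Their deviations sum to $2\alpha^3s\varepsilon_\mu u_au_b/\eta$. Summing over $\mu\in\mathcal M_j$ and multiplying by $\alpha$ gives $s\kappa Q_j(u)$. All other inputs are zero. This proves the claim.

**The horizon.** Start from the first row with $u=\gamma v(0)$. The choice of $\gamma$ ensures $x^0\in[0,1]^n$. Since $Q$ is homogeneous, the first row holds at every time $3t\le3N$ with $u=\gamma_tv(t)$, where $\gamma_0=\gamma$ and $\gamma_{t+1}=\kappa\gamma_t^2>0$. For a target $q$ and $k\le3N$,

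$$\phi_q(x^k)=\big(\eta\,[\,d(1-\eta)-(Az^k)_q\,],\ -(1-\eta)\big).$$

Here $(Az^k)_q=0$ for $k<3N$, while $(Az^{3N})_q=\gamma_Nv_o(N)\ne0$. Hence $T_q=3N+1$. ∎

**Remark 1.** Multiply the two rates of each target by a factor in $(0,1]$, chosen separately for each target. The new instance is admissible and has the same states $x^0,\dots,x^{3N}$, because the targets do not move during this period. The obstruction therefore applies to every estimator. Pooling the vectors $\phi_q$ of all targets does not help either, since they coincide.

## IV. Learning Spread Parameters: Lower Bounds

### A. A Tower of Samples

**Theorem 2.** *Let $m\ge0$, $n\ge80m+51$, and $\eta\in(0,1)$. There is an $(11,\eta)$-regular instance on $n$ nodes in which at least $n-80m-40$ nodes have a finite horizon greater than $\operatorname{tow}(m+2)$. In particular,*

$$H(n)\ge\operatorname{tow}(\lceil n/80\rceil)\qquad\text{for }n\ge51.$$

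The proof uses a recursion that lengthens a period exponentially. A *pulse of period $N$* is the indicator function of one residue class of $\mathbb Z$ modulo $N$.

**Lemma 2.** *Let $e$ be a pulse of period $N\ge4$. The system*

$$\begin{aligned}g'&=g,&b'&=a,&a'&=2ga-b,\\c'&=2c^2-1+e(a-1),&p'&=pc+e(a-p),&f'&=ep\end{aligned}\tag{3}$$

*has a real solution on $\mathbb Z$ in which $f$ is a pulse of period $N2^{N-2}$.*

*Proof.* Shift time so that $e(t)=1$ exactly when $N$ divides $t$. Let $\theta=\pi/(N2^{N-2})$, and set

$$g=\cos\theta,\qquad a(t)=\cos t\theta,\qquad b(t)=\cos(t-1)\theta.$$

These satisfy the first three equations. Write $t=qN+j$ with $1\le j\le N$, let $\psi_q=q\pi/2^{N-2}$, and set

$$c(t)=\cos(2^{j-1}\psi_q),\qquad p(t)=\cos\psi_q\prod_{r=1}^{j-1}\cos(2^{r-1}\psi_q).$$

For $j<N$ we have $e=0$, and the equations for $c$ and $p$ hold by the double-angle formula and the definition of $p$. For $j=N$ we have $e=1$ and $c=\cos2q\pi=1$. The equations then give $c'=p'=a=\cos\psi_{q+1}$, as required.

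Define $f$ by the last equation. It remains to evaluate $p$ at $j=N$. If $2^{N-2}$ divides $q$, then $\psi_q\in\pi\mathbb Z$, so $p=\cos^2\psi_q=1$. Otherwise $q$ is an odd multiple of $2^i$ for some $i\le N-3$. The factor with $r=N-2-i$ is then the cosine of an odd multiple of $\pi/2$, so $p=0$. Thus $f$ is a pulse of period $N2^{N-2}$. ∎

*Proof of Theorem 2.* Four variables that shift $(1,0,0,0)$ cyclically provide a pulse of period $N_0=4$. Attach $m$ copies of (3) in series, each using the preceding pulse as its $e$. The periods satisfy

$$N_{j+1}=N_j2^{N_j-2}\ge2^{N_j},$$

so $N_m\ge\operatorname{tow}(m+2)$. Take the last pulse as the output, and start the system one step after that pulse equals 1. The output is then first nonzero at time $N_m-1$.

Add a variable $w$ with $w'=w^2$ and $w(0)=1$, and use it to make every term quadratic. Each copy of (3) has 6 variables and $1+1+3+5+3+1=14$ terms. The whole recursion has size $20m+10$ and width 5. Theorem 1 now gives the instance, with horizon $3N_m-2>N_m$.

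For the last assertion, take $m=\lfloor(n-51)/80\rfloor$, for which $m+2\ge n/80$. ∎

For example, $N_1=16$, $N_2=2^{18}$, and $N_3=2^{262160}$. The case $m=3$ gives the 291-node network mentioned in Section I.

Regular instances meet the second inequality of Assumption 2 with equality. This can be avoided by adding a permanently infected source, which [1] permits.

**Corollary 1.** *Let $\eta,\tau\in(0,1)$ with $\eta+\tau>1$, and let $n\ge80m+52$. Some admissible instance on $n$ nodes, with $h\delta_i\le\eta$ and $h\beta_i\sum_ja_{ij}=\tau$ for all $i$, has a finite horizon greater than $\operatorname{tow}(m+2)$.*

*Proof.* Let $\epsilon=(\eta+\tau-1)/\eta\in(0,1)$. Take the instance of Theorem 2 on $n-1$ nodes and multiply its weights by $\epsilon$. Add a node with healing rate 0 and initial level 1, which therefore stays at 1. In the matrix $hB$, give this node one incoming edge of weight $\tau$, and an outgoing edge of weight $(1-\eta)(1-\epsilon)$ to every old node.

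All row sums of $hB$ equal $\tau$, and the graph is strongly connected. The old nodes obey (2) with the old adjacency matrix and $\alpha=\epsilon\eta/d$. The table in the proof of Theorem 1 holds for every $\alpha>0$, so the horizons of the targets are unchanged. ∎

The tower thus appears as soon as the bound $h(\delta_i+\beta_i\sum_ja_{ij})\le1$ of [2], [3] is relaxed by any positive amount.

### B. Three-Valued Initial Conditions

The initial state in Theorem 2 involves cosines of extremely small angles. Long horizons also occur when the whole instance has a short description.

**Theorem 3.** *Let $m\ge0$ and $n\ge340m+83$. There is a $(15,\frac12)$-regular instance on $n$ nodes with $x^0\in\{0,\frac12,1\}^n$ in which some node has a finite horizon greater than $2^{2^m}$.*

For the proof, call a sequence on $t\ge0$ a *$(t_0,N)$-pulse* if it is the indicator function of $\{t_0,t_0+N,t_0+2N,\dots\}$.

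**Lemma 3.** *Let $e$ be a $(t_0,N)$-pulse with $N\ge2$. Consider*

$$\begin{aligned}j'&=1+(1-e)j,&p'&=e+(1-e)\,p\,\frac{c-j+1}{j},\\c'&=c+e-ep(c+1),&f'&=ep,\end{aligned}\tag{4}$$

*started from $j=1$ and $p=c=f=0$. Then $j$ is always a positive integer, and $f$ is a $(t_0+N^2-N+1,\ N^2)$-pulse.*

*Proof.* The assertion about $j$ is immediate. We have $p=c=0$ up to time $t_0$, and $(j,p,c)=(1,1,1)$ at time $t_0+1$.

Divide the times after $t_0$ into blocks of length $N$, and suppose a block starts with $j=p=1$ and $c\in\{0,\dots,N-1\}$. At its $r$th time, $j=r$, $p=\binom c{r-1}$, and $c$ is unchanged. At its last time, $e=1$ and $p=\binom c{N-1}$, which is 1 if $c=N-1$ and 0 otherwise. The next block therefore starts with $j=p=1$ and with $c$ increased by one modulo $N$. Also, $f=1$ precisely at the time following a block with $c=N-1$. This first happens after $N-1$ blocks, and then after every $N$ blocks. ∎

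*Proof of Theorem 3.* The recursion $e'=1-e$ with $e(0)=0$ gives a $(1,2)$-pulse. After $m$ copies of (4) in series, the last pulse is first nonzero at time $t_m=2^{2^m}+m-1$.

To remove the divisions, write $(j,p,c,f)=(J,P,C,F)/W$, with a separate $W$ for each copy. Write its input as $e=E/V$, where $E,V$ are the variables $F,W$ of the preceding copy. Then (4) follows from

$$\begin{aligned}W'&=VW^2J,\\J'&=VW^2J+(V-E)WJ^2,\\P'&=EW^2J+(V-E)WP(C-J+W),\\C'&=VWJC+EW^2J-EJP(C+W),\\F'&=EWJP.\end{aligned}$$

The first pulse is generated by $V'=V^4$ and $E'=V^4-EV^3$. Start all the variables $V,W,J$ at 1 and the others at 0. No denominator ever vanishes, because $J=jW$ with $j\ge1$.

This system has $5m+2$ variables and $16m+3$ quartic terms, at most 7 in each equation. Split each term into two quadratic factors, and compute each factor in a new variable that starts at 0. We obtain a quadratic recursion of width 7 and size

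$$(37m+8)+(48m+9)=85m+17.$$

Its original variables vanish at odd times and take one step of the quartic system every two steps. Its output is therefore first nonzero at time $2t_m$. Theorem 1 with $\eta=\gamma=\frac12$ gives the instance, with horizon $6t_m+1>2^{2^m}$. ∎

## V. Learning Spread Parameters: Upper Bounds

If $T_i>T$, then for some unit vector $c\in\mathbb R^2$ the polynomial $p(x)=\phi_i(x)\cdot c$ vanishes at $x^0,\dots,x^{T-1}$. If it vanishes along the whole trajectory, then $T_i=\infty$. It therefore suffices to bound the length of a finite initial run of zeros.

We use Bézout's inequality [12] in the following form. The common complex zero set of polynomials of degrees at most $d_1,\dots,d_k$, with each $d_j\ge1$, has at most $d_1\cdots d_k$ irreducible components.

### A. Arbitrary Sampling

**Theorem 4.** *For all $n\ge2$, $H(n)\le\operatorname{tow}(n+2)$.*

*Proof.* Let $F:\mathbb C^n\to\mathbb C^n$ be the quadratic map (1), let $p$ be as above, and set

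$$V_k=\{x\in\mathbb C^n:\ p(F^j(x))=0\text{ for }0\le j<k\}.$$

Since $\deg(p\circ F^j)\le2^{j+1}$, the set $V_k$ has at most $2^{k(k+1)/2}$ irreducible components. Say that a component $W$ of $V_k$ is *cut at time $k$* if $W\not\subset V_{k+1}$, and call $\dim\overline{F^k(W)}$ its *rank*. Let $r_k$ be the largest rank of a component cut at time $k$, or $-1$ if there is none.

First, $r_k\le r_{k-1}$. Indeed, if $W$ is cut at time $k$, then $F(W)$ lies in a component of $V_{k-1}$. That component is cut at time $k-1$, and its rank is at least that of $W$.

Next, suppose $r_a=r_k=r\ge0$ with $a\le k$, and let $W$ be cut at time $k$ with rank $r$. We claim that $W$ is a component of $V_a$. Let $U$ be a component of $V_a$ containing $W$. If $U\ne W$, then $U\not\subset V_k$, so $U$ is cut at some time $j$ with $a\le j<k$. The irreducible variety $\overline{F^j(U)}$ has dimension at most $r$. The polynomial $p$ does not vanish identically on it, but does vanish on $F^j(W)$. Hence

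$$\dim\overline{F^k(W)}\le\dim\overline{F^j(W)}<r,$$

a contradiction.

A component can be cut only once. So a nonnegative value taken by $r_k$ at time $a$ lasts for at most $2^{a(a+1)/2}$ steps from that time. Define $t_0=0$ and $t_{s+1}=t_s+2^{t_s(t_s+1)/2}$. By induction, $r_k\le n-s$ whenever $k\ge t_s$ and $s\le n+1$. Thus $V_k$ is constant from $k=t_{n+1}$ on, and $H(n)\le t_{n+1}$.

Finally, $(t_1+1)^2=\operatorname{tow}(2)$, and for $s\ge1$,

$$(t_{s+1}+1)^2\le2^{t_s^2+t_s+2}\le2^{(t_s+1)^2}.$$

Hence $t_{n+1}\le\operatorname{tow}(n+2)$. ∎

### B. Fast Sampling

Theorems 2 and 4 determine the height of the tower up to a constant factor. We now show that the tower disappears when the sampling is fast enough.

**Theorem 5.** *(a) For fixed $A$, $\beta_i$, and $\delta_i$, there is $h_0>0$ such that, in every admissible instance with these parameters and $h<h_0$, every finite horizon is at most $2^{(n+4)^2}$.*

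*(b) For each $n$ there is $h_0(n)>0$ such that every finite horizon is at most $2^{(n+2)^4}$ in every admissible $n$-node instance with*

$$\max_i\,h\Big(\delta_i+\beta_i\sum_ja_{ij}\Big)<h_0(n).$$

Both parts follow from a lemma about Euler's method. The standard facts from commutative algebra used in its proof can be found in [13].

**Lemma 4.** *Let $f:\mathbb C^D\to\mathbb C^D$ be a polynomial map of degree at most 3, and let $F_h(\xi)=\xi+hf(\xi)$. Let $p$ be a polynomial of degree at most 4, and set $M=2^{(D+1)(D+2)}$. For every bounded $X\subset\mathbb C^D$ there is $h_0>0$ with the following property. If $\xi\in X$, $|h|<h_0$, and $p(F_h^k(\xi))=0$ for $0\le k\le M$, then $p(F_h^k(\xi))=0$ for all $k\ge0$.*

*Proof.* Assume $p\ne0$. Let $R=\mathbb C[\xi,h]$, with fraction field $K$. Define $\sigma q(\xi,h)=q(F_h(\xi),h)$ and $p_j=(\sigma-1)^jp$. The map $\sigma-1$ is $\mathbb C[h]$-linear with image in $hR$. Hence

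$$p_j\in h^jR,\qquad\deg p_j\le4^{j+1}.\tag{5}$$

The polynomials $p_0,\dots,p_j$ have the same linear span as $p,\sigma p,\dots,\sigma^jp$.

Let $I$ be the ideal generated by all the $p_j$, and choose $L>M$ with $I=(p_0,\dots,p_L)$. Consider the Rees algebra

$$S=\bigoplus_{k\ge0}I^kt^k\subset R[t].$$

It is a finitely generated domain of dimension $D+2$, generated over $R$ by the elements $y_j=tp_j$. Extend $\sigma$ to $S$ by $\sigma t=t$, so that $\sigma y_j=y_j+y_{j+1}$. Fix a prime $\mathfrak p$ minimal over $hS$. The first three steps show that $y_j\in\mathfrak p$ for every $j>M$.

*Step 1: $\sigma$ induces an automorphism of $S/\mathfrak p$.* By the Artin–Rees lemma, $I\cap h^jR\subset hI$ for large $j$. By (5), $y_j\in hS$ for large $j$. On $S/hS$, the map $\sigma$ therefore fixes $\xi$ and acts unipotently on the finite-dimensional span of the $y_j$.

It follows that $\sigma^ks$ is a polynomial in $k$ for each $s\in S/hS$. It also follows that $\sigma$ is surjective on this Noetherian ring, and hence is an automorphism of it. So $\sigma$ permutes the finitely many minimal primes, and some power $\sigma^P$, $P\ge1$, preserves $\mathfrak p/hS$. For $s\in\mathfrak p/hS$, the polynomial $\sigma^ks$ vanishes modulo $\mathfrak p$ at all multiples of $P$, and so at every $k$. Thus $\sigma$ itself preserves this minimal prime.

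*Step 2: a transcendence basis with small indices.* By Krull's principal ideal theorem, $S/\mathfrak p$ has dimension $D+1$. Use bars for classes modulo $\mathfrak p$. Let $r$ be the first index for which $\bar y_r$ is algebraic over $\mathbb C(\bar\xi,\bar y_0,\dots,\bar y_{r-1})$. Applying $\sigma$ shows that $\bar y_{r+1}$ is algebraic over $\mathbb C(\bar\xi,\bar y_0,\dots,\bar y_r)$, and likewise for all later indices. Consequently, for some subset $\xi_J$ of the coordinates,

$$\bar\xi_J,\ \bar y_0,\dots,\bar y_{r-1}$$

is a transcendence basis over $\mathbb C$. In particular, $|J|+r=D+1$.

*Step 3: a degree bound.* Suppose $y_j\notin\mathfrak p$ for some $j\ge1$. Choose a valuation $v$ of $K(t)$ whose valuation ring dominates $S_{\mathfrak p}$. Thus $v>0$ on $\mathfrak p$ and $v=0$ on $S\setminus\mathfrak p$. Put $\omega=-v(t)$. By (5),

$$\omega=v(p_j)\ge j\,v(h)>0.\tag{6}$$

Let $g(\xi_J,Y_0,\dots,Y_{r-1})$ be a nonzero complex polynomial that is homogeneous of degree $k$ in the $Y$ variables. By Step 2, $g(\xi_J,y_0,\dots,y_{r-1})\notin\mathfrak p$. Hence $g(\xi_J,p_0,\dots,p_{r-1})$ has value $k\omega$. Homogeneous parts of different degrees have different values. So every nonzero polynomial, evaluated at $\xi_J,p_0,\dots,p_{r-1}$, gives a nonzero element of $R$ whose value lies in $\mathbb Z\omega$.

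In particular, these $D+1$ elements of $R$ are algebraically independent. The degree of $K$ over the field they generate is the number of points in a general fiber of the map they define. By Bézout's inequality and (5), it is at most $\prod_{i=0}^D4^{i+1}=M$. There is therefore a nontrivial relation

$$\sum_{i=0}^Mg_i(\xi_J,p_0,\dots,p_{r-1})\,h^i=0.$$

Two nonzero terms of this sum, with indices $i>i'$, must have the same value. Then $(i-i')v(h)$ is a positive element of $\mathbb Z\omega$, so $\omega\le Mv(h)$. Together with (6), this gives $j\le M$.

*Step 4: conclusion.* For $M<j\le L$, the element $y_j$ lies in every prime minimal over $hS$. So for some $N\ge1$, all these elements satisfy $y_j^N\in hS$, that is, $p_j^N\in hI^N$. Since $X$ is bounded, there is a constant $C\ge1$ such that

$$|p_j(\xi,h)|^N\le C|h|\max_{i\le L}|p_i(\xi,h)|^N\qquad(M<j\le L,\ \xi\in X,\ |h|\le1).$$

Take $h_0=1/C$. Under the hypothesis of the lemma, $p_0,\dots,p_M$ vanish at $(\xi,h)$. The inequality then forces the maximum to be zero. All of $I$ vanishes at this point, including every $\sigma^kp$. ∎

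*Proof of Theorem 5.* For (a), take $\xi=(x,c)$, so that $D=n+2$. Let $f$ be the SIS vector field in the $x$ coordinates and zero in the $c$ coordinates. Apply Lemma 4 with $p=\phi_i(x)\cdot c$ and $X=[-1,1]^D$, and take the smallest threshold over $i\in[n]$. Every finite horizon is then at most $M+1\le2^{(n+4)^2}$.

For (b), rescale the rates and $h$, without changing the trajectory, so that $\max_i(\delta_i+\sum_jB_{ij})=1$. The hypothesis becomes $h<h_0(n)$. Assumption 3 gives $\beta_i>0$, so replacing $A$ by $B$ in $\phi_i$ does not change $T_i$.

Now take $\xi=(x,B,\delta,c)$, with all coordinates except $x$ held constant. Then $D=n^2+2n+2$, $\deg f\le3$, and $\deg p\le4$. The polynomials $f$ and $p$ depend only on $n$ and $i$, and $\xi\in[-1,1]^D$. Lemma 4 gives a threshold depending only on $n$, and the bound $M+1\le2^{(n+2)^4}$. ∎

## VI. Conclusion

Under the assumptions of [1], we have shown that

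$$\operatorname{tow}(\lceil n/80\rceil)\le H(n)\le\operatorname{tow}(n+2)\qquad(n\ge51).$$

For instances whose rates can be learned at all, the homogeneous rank condition of [1] is always met by $T=2$. No tower of exponentials of fixed height gives such a guarantee for the heterogeneous condition, even on unweighted directed networks of bounded in-degree. Sufficiently fast sampling reduces the worst finite horizon to at most $2^{O(n^4)}$.

Several questions remain open. Our proof gives no explicit value of $h_0(n)$, and we do not know the worst horizon when $\max_ih(\delta_i+\beta_i\sum_ja_{ij})$ lies between $h_0(n)$ and 1. We also do not know whether Theorem 5 can be improved to a polynomial bound. Finally, the simulation in Theorem 1 relies on directed edges, and the worst horizon on undirected networks is unknown.
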